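\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prb}{\operatorname{\mathbf{Pr}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\vals}{\mathbf v}
\newcommand{\valsmi}{\mathbf v_{-i}}
\newcommand{\la}{\textsf{LA}}
\newcommand{\lap}{\textsf{LAP}}
\newcommand{\rev}{\textsf{Rev}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1. }}{\qed\par\medskip}

\begin{document}

\title{Lookahead Auctions with Prior-Free Selection:\\ Beyond One Half for Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lookahead Auctions with Prior-Free Selection}
\institute{}
\maketitle

\begin{abstract}
Ronen's lookahead auction chooses provisional winners without consulting the prior, and uses the prior only to price them. It guarantees half of the optimal revenue. Feldman, Gravin, Tang and Wald improved this guarantee for independent values by pooling bids, and showed that their format stays at one half when values are correlated.

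We show that one half is not the limit of symmetric, prior-free selection, and we determine the limit when the supply is large. Suppose $k\ge2$ identical items are sold to unit-demand bidders with arbitrarily correlated private values. Discounting the bids by i.i.d.\ random factors, selecting the top $k$, and offering each a lookahead price earns $1-1/e-O(1/k)$ of the optimal dominant-strategy, ex-post individually rational revenue. Conversely, no prior-free selection rule guarantees more than $1-1/e+O(k^{-1/3})$, even for independent regular values. The same bound holds for prior-dependent rules that never favor a lower bid over a higher one.

For every matroid, and in particular for a single item, we give a prior-free rule that guarantees $14/27$ under arbitrary correlation. For two bidders and one item we obtain $e/(2e-1)\approx0.613$. This is optimal among prior-free rules if the benchmark has to be truthful only on the support of the prior.
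\end{abstract}

\section{Introduction}

Revenue-maximizing auctions discriminate. Myerson's auction for independent values \cite{Myerson} transforms each bid by a function derived from that bidder's prior, so a low bid can defeat a high one because of who submitted it. With correlated values, the choice of winner can depend on the prior in still more intricate ways. Such rules are difficult to explain to bidders and to justify as fair. The study of simple versus optimal auctions \cite{HR} asks how much revenue is lost by giving them up.

\paragraph{Lookahead auctions.}
Ronen's lookahead auction (\la) \cite{Ronen} confines discrimination to the price. It names the highest bidder as the provisional winner. It then offers her the best price for her conditional value distribution, given the other bids and the fact that she was selected. This earns half of the optimal revenue under any joint prior. The guarantee extends to $k$ items and to matroids \cite{CFK}, and it is tight for every $k$, even with independent values.

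Feldman, Gravin, Tang and Wald \cite{FGTW} asked whether the symmetric first stage can be kept while losing less. Their lookahead auction with pooling (\lap) may treat an interval of bids as tied. For one item and independent values it guarantees $4/7$. For correlated values they exhibit two bidders for which no \lap\ beats $1/2+o(1)$. This leaves open whether the barrier belongs to that format or to symmetric selection itself, which is the question we study:
\begin{quote}
\emph{How much of the optimal revenue can be earned if the prior may be used to price the provisional winners, but not to choose them?}
\end{quote}

Our main auction changes \la\ in one place. Before the bids are ranked, each is multiplied by an independent random discount, drawn from a distribution that depends only on the number of items. The next example shows why this helps.

\begin{example}
There are $k\ge2$ items and $2k$ independent bidders. Half are weak and have value $1$. The rest are strong, with value $1/\eps$ with probability $\eps$ and value $1+\eps$ otherwise. Let $\eps\to0$. Offering $1/\eps$ to the strong bidders and selling the leftover items to the weak ones earns $2k$. \la\ selects only strong bidders and earns $k$.

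With random discounts, a strong bidder of value $1/\eps$ is still selected with probability tending to one. Hence the price $1/\eps$ still earns $1$ per strong bidder. Each weak bidder is now selected about half of the time and then pays $1$. The revenue rises to $3k/2$.
\end{example}

\subsection{Our Results}

Bidders have unit demand and private values. The benchmark is the best dominant-strategy, ex-post individually rational auction, which may be randomized. All of our selection rules are prior-free, and they use the bidders' identities only through the feasibility constraint. For identical items they are also \emph{order-respecting}: a higher bid is never less likely to be selected than a lower one.

\medskip\noindent{\bf Theorem:} For $k\ge2$ identical items and any correlated prior, random discounts followed by lookahead prices earn at least an $\alpha_k$ fraction of the optimal revenue, where
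\[
\alpha_k=\Bigl(1-\frac1k\Bigr)\Bigl(1-e^{-k/(k-1)}\Bigr)\ \ge\ 1-\frac1e-\frac1{3(k-1)}.
\]

For example, $\alpha_4>0.55$ and $\alpha_{10}>0.60$. The guarantee extends to the $k$-fold union of any matroid. It is asymptotically the best possible under two different notions of fair selection.

\medskip\noindent{\bf Theorem:} For $k$ identical items, no prior-free selection rule guarantees more than $1-1/e+O(k^{-1/3})$ of the optimal revenue, whatever truthful pricing follows it. Neither does any order-respecting rule, even one tailored to the prior. Both bounds hold for independent regular values.
\medskip

A large supply is not needed in order to pass one half.

\medskip\noindent{\bf Theorem:} For any matroid and any correlated prior, a prior-free selection rule followed by lookahead prices earns $14/27$ of the optimal revenue. For two bidders and one item, another such rule earns $e/(2e-1)$.
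\medskip

For one item, the first rule is as follows. If the top two bids are within a factor of two, pool them with probability $16/27$. Otherwise select the highest bidder. The two-bidder rule applies to the very setting of the negative result in \cite{FGTW}, and Remark~\ref{rem:lap} explains why the two results are consistent.

We prove that $e/(2e-1)$ is optimal for prior-free rules only against a stronger benchmark, which has to be truthful just on the support of the prior. We do not determine the best constant for a fixed $k$ and an arbitrary number of bidders.

\subsection{Related Work}

The closest works are \cite{Ronen,CFK,FGTW}. To our knowledge, their bound of $1/2$ was the best known guarantee for lookahead pricing after prior-free selection with correlated values. For independent regular values, the lookahead auction is VCG with lazy monopoly reserves \cite{DRY}. Sornwanee \cite{Sornwanee} obtains about $0.682$ for a lookahead-type auction with one item and i.i.d.\ bidders.

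The $k$-lookahead auction \cite{Ronen,DFK,CHLW,DU} runs an optimal single-item auction among several finalists. Its guarantees are higher than ours for one item, but it uses the prior to decide which finalist wins. From this line of work we take the idea of mixing threshold prices with prices that imitate the optimal auction. Derakhshan, Pennock and Slivkins \cite{DPS} beat $1/2$ for correlated multi-unit auctions against a different benchmark, the best eager reserve prices.

Randomization has been used to raise revenue through lotteries among the top bidders \cite{CLMN}, random markups for i.i.d.\ bidders \cite{FILS}, and random admission for interdependent values \cite{CFK}. Our discounts come from online matching. As $k\to\infty$, the discount function becomes the function $1-e^{y-1}$ of Mehta et al.~\cite{MSVV}, used as a random perturbation in the vertex-weighted version \cite{AGKM} of \textsc{Ranking} \cite{KVV}. Our analysis resembles the gain-sharing argument of Devanur, Jain and Kleinberg \cite{DJK}. Deb and Pai \cite{DP} show that formally symmetric rules can hide almost arbitrary discrimination, which is why we ask for more than symmetry.

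\section{Preliminaries}

There are $n$ bidders with values $v_i\in(0,B]$. The profile $\vals$ is drawn from an arbitrary known joint prior, and any positive bid is allowed. The sets of bidders that can be served together are the independent sets of a matroid $\M$ with rank function $r$ and no loops. We call these sets \emph{feasible}. With $k$ identical items, the feasible sets are those of size at most $k$.

A mechanism is a lottery over feasible sets for each bid profile, with marginals $x_i(\vals)$ and expected payments $p_i(\vals)$. It is dominant-strategy incentive compatible (DSIC) if truthful bidding maximizes $v_ix_i-p_i$ for all bids of the others. It is individually rational (IR) if this utility is nonnegative at every profile. Let $\opt$ be the supremum of the expected revenue over DSIC and IR mechanisms.

For a prior with finite support, $\opt^+\ge\opt$ denotes the optimum over mechanisms that are defined only on the support. Incentive constraints are then imposed only between profiles in the support.

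\paragraph{Myerson payments.}
Call a function $h_i(\vals)\ge0$ \emph{monotone} if it is non-decreasing in $v_i$, and write
\[
\pi[h_i](\vals)=v_i\,h_i(\vals)-\int_0^{v_i}h_i(z,\valsmi)\dd z .
\]
This is linear in $h_i$ and lies between $0$ and $v_ih_i(\vals)$. If $h_i$ is the indicator that $v_i$ clears a threshold, then $\pi[h_i]$ charges that threshold upon winning. In every DSIC and IR mechanism, $x_i$ is monotone and $p_i\le\pi[x_i]$ \cite{Myerson}.

\paragraph{Selection rules.}
A \emph{selection rule} draws a feasible set of provisional winners as a function of the bids, such that the probability $g_i(\vals)$ of selecting $i$ is monotone. It is \emph{prior-free} if it does not depend on the prior. For identical items, it is \emph{order-respecting} if $v_i\ge v_j$ implies $g_i(\vals)\ge g_j(\vals)$. The first stage of \la\ has both properties. The first stage of \lap\ is order-respecting but may depend on the prior.

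\begin{definition}[Lookahead auction $\la(g)$]
Draw the provisional winners according to $g$. For each provisional winner $i$, draw $s$ uniformly from $[0,g_i(\vals))$ and let $U_i(s)=\{z: g_i(z,\valsmi)>s\}$. Offer her a price $p\ge\inf U_i(s)$ that maximizes
\[
p\cdot\Prb[\,v_i\in U_i(s),\ v_i\ge p\mid\valsmi\,].
\]
She buys if her bid is at least $p$. The expected revenue is denoted by $\rev(g)$.
\end{definition}

If $g$ selects the highest bidder, this is Ronen's auction. The next theorem, proved in Appendix~\ref{app:truthful}, shows that no truthful pricing stage does better after $g$.

\begin{theorem}\label{thm:truthful}
$\la(g)$ is DSIC and IR, and the following hold.
\begin{enumerate}
\item[(a)] If each $x_i$ is monotone and $x_i\le g_i$, then $\rev(g)\ge\E\sum_i\pi[x_i](\vals)$.
\item[(b)] Given $\valsmi$, the expected payment of $i$ is at most
\[
g_i(\bar v,\valsmi)\cdot\max_p\, p\Prb[v_i\ge p\mid\valsmi],
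\]
where $\bar v$ is the top of her conditional support.
\end{enumerate}
\end{theorem}

\section{Random Discounts for Correlated Values}\label{sec:main}

Fix $k\ge2$, and define
\[
\omega=\frac{k}{k-1},\qquad \psi(y)=\frac{1-e^{-\omega(1-y)}}{\omega}\quad(0\le y\le1).
\]
The function $\psi$ decreases from $\psi(0)=\alpha_k$ to $\psi(1)=0$, and
\begin{equation}\label{eq:ode}
\omega\psi(y)+\bigl(-\psi'(y)\bigr)=1 .
\end{equation}
The quantity $\alpha_k=\int_0^1e^{-\omega t}\dd t$ is convex in $\omega$, with slope $2/e-1>-1/3$ at $\omega=1$. This gives the estimate of $\alpha_k$ stated in the introduction.

\begin{definition}[Random-discount rule]
Draw $y_1,\dots,y_n$ independently and uniformly from $[0,1]$. Give bidder $i$ the score $w_i=v_i\psi(y_i)$, and select the $k$ highest scores.
\end{definition}

Scores are distinct almost surely. The rule is order-respecting: if $v_i\ge v_j$ and $j$ is selected, then $i$ is selected after $y_i$ and $y_j$ are exchanged.

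\begin{theorem}\label{thm:main}
For $k\ge2$ identical items and any joint prior, the random-discount rule $g$ satisfies $\rev(g)\ge\alpha_k\cdot\opt$.
\end{theorem}

The proof splits each selection probability into two parts. The \emph{floor} part $f_i$ is sold at threshold prices, and the \emph{lookahead} part $\ell_i$ imitates the optimal auction. The following lemma turns this into an inequality about a single bid profile, in which the prior plays no role.

\begin{lemma}\label{lem:split}
Let $f_i,\ell_i$ be monotone with $f_i+\ell_i\le g_i$. Suppose that for every profile $\vals$ and every feasible set $I$,
\begin{equation}\label{eq:cover}
\sum_{i\in I}v_i\bigl(\alpha-\ell_i(\vals)\bigr)^+\ \le\ \sum_{i=1}^n\pi[f_i](\vals).
\end{equation}
Then $\rev(g)\ge\alpha\cdot\opt$ for every prior, and $\rev(g)\ge\alpha\cdot\opt^+$ for every prior with finite support.
\end{lemma}

Condition \eqref{eq:cover} is convex in $(f,\ell)$. So for a rule that breaks ties at random, it suffices to check it for each fixed tie-breaking order. We derive the theorem first and prove the lemma afterwards.

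\begin{proofof}{Theorem~\ref{thm:main}}
Let $W_j$ be the set of bidders with the $j$ highest scores. Let $w_{(k)}$ be the $k$-th highest score, or $0$ if $n<k$. Define
\[
f_i(\vals)=\E_{\mathbf y}\bigl[\omega\psi(y_i)\,\one[i\in W_{k-1}]\bigr],\qquad
\ell_i(\vals)=\E_{\mathbf y}\bigl[-\psi'(y_i)\,\one[i\in W_k]\bigr].
\]
Both are monotone. Since $W_{k-1}\subseteq W_k$, identity \eqref{eq:ode} gives $f_i+\ell_i\le g_i$.

For fixed $\mathbf y$, a bidder $i\in W_{k-1}$ stays in $W_{k-1}$ until her bid falls to $w_{(k)}/\psi(y_i)$. The weight $\omega\psi(y_i)$ cancels her discount, so
\begin{equation}\label{eq:floor}
\sum_i\pi[f_i](\vals)=\E_{\mathbf y}\bigl[\omega\,(k-1)\,w_{(k)}\bigr]=k\,\E_{\mathbf y}[w_{(k)}].
\end{equation}

Let $m_i\le w_{(k)}$ be the $k$-th highest score among the bidders other than $i$, or $0$ if there is none. It does not depend on $y_i$, and
\[
\int_0^1-\psi'(y)\,\one[v_i\psi(y)>m_i]\dd y=\Bigl(\alpha_k-\frac{m_i}{v_i}\Bigr)^+ .
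\]
Averaging over the other discounts gives
\begin{equation}\label{eq:deficit}
v_i\bigl(\alpha_k-\ell_i(\vals)\bigr)=\E_{\mathbf y}\bigl[\min\{\alpha_kv_i,m_i\}\bigr]\le\E_{\mathbf y}[m_i].
\end{equation}
A feasible set has at most $k$ members, so \eqref{eq:floor} and \eqref{eq:deficit} imply \eqref{eq:cover}.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:split}}
Take any DSIC and IR mechanism $(x^*,p^*)$, and put $\pi_i^*=\pi[x_i^*]\ge p_i^*$. The function $x_i=f_i+\ell_ix_i^*$ is monotone and at most $g_i$. Since $\ell_i(z,\valsmi)\le\ell_i(\vals)$ for $z\le v_i$, we have $\pi[\ell_ix_i^*]\ge\ell_i\pi_i^*$. By Theorem~\ref{thm:truthful}(a),
\[
\rev(g)\ge\E\sum_i\bigl(\pi[f_i]+\ell_i\pi_i^*\bigr).
\]
The vector $x^*(\vals)$ is an average of feasible sets, and $0\le\pi_i^*\le v_ix_i^*$. Hence \eqref{eq:cover} yields
\[
\sum_i\pi[f_i]\ \ge\ \sum_i(\alpha-\ell_i)^+v_ix_i^*\ \ge\ \sum_i(\alpha-\ell_i)\pi_i^* .
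\]
Therefore $\rev(g)\ge\alpha\E\sum_i\pi_i^*\ge\alpha\E\sum_ip_i^*$.

Now suppose the mechanism is defined only on a finite support. For each $\valsmi$, extend $x_i^*(\cdot,\valsmi)$ as a step function that jumps only at support points and is zero below them. It is monotone. IR at the lowest point and the downward incentive constraints give $p_i^*\le\pi[x_i^*]$ on the support. The argument above uses the feasibility of $x^*$ only on the support, so it applies unchanged.
\end{proofof}

\begin{remark}
The seller may draw the discounts in advance and offer each selected bidder the best conditional price that is at least $m_i/\psi(y_i)$. This threshold has distribution function $g_i(\cdot,\valsmi)$, so the revenue is $\rev(g)$, and the auction is truthful for every outcome of the discounts. For independent regular values, the price is the larger of the threshold and the monopoly price. In that case the seller needs only the monopoly prices to earn $\alpha_k\cdot\opt$.
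\end{remark}

\subsection{Extension to Matroid Unions}

Let $\M^j$ be the matroid whose independent sets are the unions of $j$ independent sets of $\M$. For instance, $\M^k$ can describe several goods with $k$ copies each, where every bidder has one value and a known set of acceptable goods. The random-discount rule for $\M^k$ selects the basis of maximum total score.

\begin{theorem}\label{thm:union}
For $k\ge2$, any matroid $\M$ and any joint prior, the random-discount rule for $\M^k$ earns at least $\alpha_k\cdot\opt$.
\end{theorem}

\begin{proof}
Let $W_j$ be the greedy basis of $\M^j$ for the scores, and let $m_i^j$ be the score that $i$ must beat to enter it. Thus $m_i^j>p$ if and only if the other bidders with scores above $p$ span $i$ in $\M^j$. Define $f_i,\ell_i$ as before. Then $\sum_i\pi[f_i]=\omega\E\sum_{i\in W_{k-1}}m_i^{k-1}$, and \eqref{eq:deficit} holds with $m_i=m_i^k$. It remains to show that, for all distinct scores and every $I$ independent in $\M^k$,
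\begin{equation}\label{eq:union}
W_{k-1}\subseteq W_k\qquad\text{and}\qquad\sum_{i\in I}m_i^k\le\omega\sum_{i\in W_{k-1}}m_i^{k-1}.
\end{equation}

Put $\delta_j(S)=|S|-j\,r(S)$. By the matroid union theorem \cite[Ch.~42]{Schrijver}, a set $A$ has rank $|A|-\max_{S\subseteq A}\delta_j(S)$ in $\M^j$. Since $\delta_{k-1}$ is supermodular, it has a smallest maximizer $D=D(A)$ among the subsets of $A$.

We claim that if $A\setminus\{i\}$ spans $i$ in $\M^k$, then $D$ spans $i$ in $\M$. By the rank formula, some maximizer $S$ of $\delta_k$ among the subsets of $A\setminus\{i\}$ spans $i$ in $\M$. Using supermodularity, then $\delta_{k-1}=\delta_k+r$ and $\delta_k(S)\ge\delta_k(S\cap D)$, we get
\[
0\ge\delta_{k-1}(S\cup D)-\delta_{k-1}(D)\ge\delta_{k-1}(S)-\delta_{k-1}(S\cap D)\ge r(S)-r(S\cap D).
\]
So $S\cap D$ spans $S$, and the claim follows.

If $i\notin W_k$, apply the claim to the set $A$ of bidders with higher scores. Adding $i$ to $D$ raises $\delta_{k-1}$ by one. Hence $A$ spans $i$ in $\M^{k-1}$, and $i\notin W_{k-1}$.

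Next fix $p\ge0$ and let $A=\{j:w_j>p\}$. By the claim, at most $k\,r(D)$ members of $I$ have $m_i^k>p$. The set $W_{k-1}\cap A$ is a basis of $A$ in $\M^{k-1}$ and has size $|A|-|D|+(k-1)r(D)$. It therefore contains at least $(k-1)r(D)$ members of $D$. Deleting any $j\in D$ from $A$ lowers the maximum of $\delta_{k-1}$ and so preserves the rank, which means that $m_j^{k-1}>p$. Integrating the two counts over $p$ proves \eqref{eq:union}.\qed
\end{proof}

\section{Single-Item and General Matroid Auctions}

The loss in Theorem~\ref{thm:main} comes from selling the floor part to only $k-1$ bidders. A small supply calls for a different rule.

Give each bidder $i$ a \emph{high copy} of weight $v_i$ and a \emph{low copy} of weight $v_i/2$. Call a set of copies independent if it splits into two parts, each consisting of copies of distinct bidders who form a feasible set. By the matroid union theorem, this defines a matroid $\M'$. The two copies of a bidder are interchangeable in $\M'$, and the copies of a set $S$ of bidders have rank $2r(S)$.

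\begin{definition}[Two-copy rule]
Break ties by a uniformly random order of the bidders. Let $W$ be the greedy basis of $\M$ for the bids, and let $W'$ be the greedy basis of $\M'$. With probability $11/27$, select $W$. Otherwise split $W'$ into two feasible sets and select one of them uniformly.
\end{definition}

If $i$ has $n_i$ copies in $W'$, she is selected with probability $(11\cdot\one[i\in W]+8n_i)/27$. For identical items this is order-respecting. For one item it is the pooling rule described in the introduction.

\begin{theorem}\label{thm:matroid}
For any matroid and any joint prior, the two-copy rule $g$ satisfies $\rev(g)\ge\frac{14}{27}\cdot\opt$.
\end{theorem}

\begin{proof}
Fix the tie-breaking order. Define nonnegative thresholds, depending only on $\valsmi$, by the following conditions for $p\ge0$:
\begin{itemize}
\item $\tau_i>p$ if and only if the other bidders with values above $p$ span $i$ in $\M$;
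\item $\sigma_i>p$ if and only if the other bidders' copies of weight above $p$ span a copy of $i$ in $\M'$;
\item $\rho_i>p$ if and only if those copies, together with one copy of $i$, span her other copy.
\end{itemize}
The threshold bids for the events $i\in W$, $n_i\ge1$ and $n_i=2$ are $\tau_i$, $\sigma_i$ and $2\rho_i$, respectively. In particular, $g_i$ is monotone.

If a set of other bidders does not span $i$, then both copies of $i$ can be added to any independent set of their copies. If it does span $i$, then all of its copies together span the copies of $i$. It follows that $i\in W$ implies $n_i\ge1$, and that
\begin{equation}\label{eq:order}
\sigma_i\le\rho_i\le\tau_i\le2\sigma_i .
\end{equation}

Split $g_i=f_i+\ell_i$ by setting
\begin{align*}
27f_i&=6\cdot\one[i\in W]+4\cdot\one[n_i\ge1]+3\cdot\one[n_i=2],\\
27\ell_i&=5\cdot\one[i\in W]+4\cdot\one[n_i\ge1]+5\cdot\one[n_i=2].
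\end{align*}
By \eqref{eq:order} we have $4\sigma_i+6\rho_i\ge8\rho_i$, so
\begin{equation}\label{eq:pay}
27\sum_i\pi[f_i]\ \ge\ 6\sum_{i\in W}\tau_i+4\Bigl(\sum_{i:\,n_i=1}\sigma_i+2\sum_{i:\,n_i=2}\rho_i\Bigr).
\end{equation}
Let $u_i=\min\{v_i,\tau_i\}$. Let $u_i'=v_i$ if $n_i=0$, and $u_i'=u_i/2$ otherwise. We need the following lemma, which is proved below.

\begin{lemma}\label{lem:levels}
For every feasible $I$,
\[
\sum_{i\in I}u_i\le\sum_{i\in W}\tau_i,\qquad
2\sum_{i\in I}u_i'\le\sum_{i:\,n_i=1}\sigma_i+2\sum_{i:\,n_i=2}\rho_i .
\]
\end{lemma}

Given the lemma and \eqref{eq:pay}, condition \eqref{eq:cover} holds with $\alpha=14/27$ provided that $(14-27\ell_i)v_i\le6u_i+8u_i'$ for every $i$. There are four cases.
\begin{enumerate}
\item If $n_i=0$, then $i\notin W$ and $u_i=u_i'=v_i$. Both sides equal $14v_i$.
\item If $n_i\ge1$ and $i\notin W$, then $u_i=v_i$. The left side is at most $10v_i$, and the right side equals $10v_i$.
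\item If $n_i=1$ and $i\in W$, then $u_i=\tau_i$ and $v_i\le2\rho_i\le2\tau_i$. The left side is $5v_i$, and the right side is $10\tau_i$.
\item If $n_i=2$ and $i\in W$, the left side is zero.
\end{enumerate}
The theorem now follows from Lemma~\ref{lem:split}.\qed
\end{proof}

\begin{proofof}{Lemma~\ref{lem:levels}}
The \emph{cyclic part} of a set in a matroid consists of the elements that are spanned by the rest of the set. Equivalently, it is the union of the circuits in the set. Every basis of the set meets the cyclic part in a basis of that part. For each $p\ge0$ we compare the number of terms exceeding $p$ on the two sides of each inequality. Integrating over $p$ then gives the lemma.

Let $Y_p$ be the cyclic part of $\{j:v_j>p\}$ in $\M$, so that $Y_p=\{j:u_j>p\}$. The set $I$ has at most $r(Y_p)$ members in $Y_p$. The set $W$ has exactly $r(Y_p)$, and each of them has $\tau_j>p$. This proves the first inequality.

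For the second, let $Y=Y_{2p}$ and $X=\{j:n_j=0,\ v_j>p\}$. If $u_i'>p$, then $i\in X\cup Y$. So the count on the left is at most $2r(X\cup Y)$.

Form a set $C$ by taking all copies of weight above $p$ and deleting the low copies that are outside $W'$ and belong to bidders outside $Y$. Only copies outside the greedy basis were deleted, so $W'\cap C$ is a basis of $C$. Let $Z$ be the cyclic part of $C$ in $\M'$.

For $i\in Y$, both copies of $i$ lie in $Z$, since they are spanned by the copies of $Y\setminus\{i\}$. For $i\in X$, the high copy forms a circuit with copies from $W'\cap C$, none of which belongs to $i$. These copies lie in $Z$, and they span both copies of $i$. Hence $Z$ has rank at least $2r(X\cup Y)$, and so $|W'\cap Z|\ge2r(X\cup Y)$.

Consider a copy in $W'\cap Z$, belonging to bidder $j$. It is spanned by the rest of $C$.
\begin{itemize}
\item If $n_j=2$, this gives $\rho_j>p$.
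\item If $n_j=1$ and $j\in Y$, then $\sigma_j\ge\tau_j/2>p$.
\item If $n_j=1$ and $j\notin Y$, then her low copy is not in $C$, so $\sigma_j>p$.
\end{itemize}
Bidder $j$ has at most $n_j$ copies in $W'\cap Z$. Therefore the count on the right is at least $|W'\cap Z|$.
\end{proofof}

\subsection{Two Bidders}

\begin{theorem}\label{thm:two}
Consider two bidders and one item, and let $\alpha=e/(2e-1)$. Let $s\le1$ be the ratio of the lower bid to the higher bid, with ties broken uniformly. The rule that selects the lower bidder with probability $\alpha(1-e^{-s})$, and the higher bidder otherwise, earns at least $\alpha\cdot\opt$ for every joint prior. It earns at least $\alpha\cdot\opt^+$ if the support is finite.
\end{theorem}

\begin{proof}
Write $H$ and $L$ for the higher and the lower bidder, and set
\[
f_L=0,\quad \ell_L=\alpha(1-e^{-s}),\quad f_H=\alpha\bigl((1+s)e^{-s}-e^{-1}\bigr),\quad \ell_H=\alpha(1-se^{-s}).
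\]
These four terms sum to $\alpha(2-1/e)=1$, so they split the stated rule. The function $\ell_L$ increases in $s$, while $f_H$ and $\ell_H$ decrease in $s$. At $s=1$ we have $\ell_L=\ell_H$ and $f_H=\alpha/e>f_L$. Hence both parts are monotone in a bidder's own bid.

The floor part jumps by $\alpha/e$ at the bid $v_L$, and afterwards $\mathrm df_H/\mathrm ds=-\alpha se^{-s}$. Therefore
\[
\pi[f_H]=\frac{\alpha}{e}\,v_L+\int_s^1\frac{v_L}{t}\cdot\alpha te^{-t}\dd t=\alpha v_Le^{-s}.
\]
This equals both $v_L(\alpha-\ell_L)$ and $v_H(\alpha-\ell_H)$, so Lemma~\ref{lem:split} applies.\qed
\end{proof}

\begin{remark}\label{rem:lap}
This rule is a lottery over poolings in the sense of \cite{FGTW}. Put $x=\ln(1/s)$ and $\gamma(x)=\alpha(1-\exp(-e^{-x}))$, which is convex and decreases to zero. Draw $\lambda>0$ with density $2\lambda\gamma''(\lambda)$, whose total mass is $2\gamma(0)<1$. Pool the bids by a geometric grid of ratio $e^\lambda$ with a uniform offset on the logarithmic scale. With the remaining probability, do not pool. The lower bidder is then selected with probability $\int_x^\infty(\lambda-x)\gamma''(\lambda)\dd\lambda=\gamma(x)$.

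The difference from \lap\ lies in the price. \lap\ charges the winner of a lottery the bottom of the pool, whereas $\la(g)$ offers her a lookahead price. With this change, pooling does help under correlation.
\end{remark}

\section{Limits of Fair Selection}

We now match Theorem~\ref{thm:main}. By Theorem~\ref{thm:truthful}(a), the bounds below apply to every DSIC and IR mechanism whose allocation is at most $g$. A distribution is \emph{regular} if its revenue curve, as a function of the probability of sale, is concave.

\begin{theorem}\label{thm:upper}
Consider $k$ identical items and $n=4k$ bidders.
\begin{enumerate}
\item[(a)] For every prior-free selection rule $g$, there are independent regular values with $\rev(g)\le(1-1/e+O(k^{-1/3}))\cdot\opt$.
\item[(b)] There are independent regular values for which the same bound holds for every order-respecting selection rule $g$.
\end{enumerate}
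\end{theorem}

\begin{proof}
We choose the instance at random. Let $\beta=1-2/e$ and $B=k^{1/3}$. Draw $h_i$ independently and uniformly from $(0,1]$, and define a \emph{cap} $c_i$ by
\[
\frac1{c_i}=\max\Bigl\{\frac1\beta\Bigl(1-\frac1{eh_i}\Bigr),\ \frac1B\Bigr\}.
\]
Then $a\le c_i\le B$, where $a=\beta/(1-1/e)>1/4$. Since $\int_{1/e}^1(1-\frac1{eh})\dd h=\beta$, we have $\E[1/c_i]\le1+1/B$. If $c_i\ge t>\beta$, then $h_i(1-\beta/t)\le1/e$. Consequently,
\begin{equation}\label{eq:cap}
\Prb[c_i\ge t]\cdot(1-\beta/t)\le1/e\qquad\text{for all }t>0 .
\end{equation}
The seller knows the caps. The values are $v_i=\min\{z_i,c_i\}$, where the $z_i$ are independent with $\Prb[z_i\ge t]=1/(4t)$ for $t\ge1/4$. The revenue curve is $q\mapsto\min\{c_iq,1/4\}$, so each distribution is regular. Expectations below are over both the caps and the values.

\emph{The optimum.} Approach the bidders in random order, and offer bidder $i$ the price $c_i$ while items remain. Let $X$ be the number of bidders other than $i$ whose values equal their caps. It is independent of $(c_i,v_i)$ and binomial, with mean at most $k+k/B\le2k$. Hence
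\begin{equation}\label{eq:optlow}
\E[\opt]\ge\frac n4\,\E\min\Bigl\{1,\frac k{1+X}\Bigr\}\ge k-\E(1+X-k)^+\ge k-O(k^{2/3}).
\end{equation}

\emph{The lookahead auction.} Let $\varphi_i=c_i\one[v_i=c_i]$. No price earns more than $1/4$ from bidder $i$. By Theorem~\ref{thm:truthful}(b), given the caps and $\valsmi$, she pays at most $g_i(c_i,\valsmi)/4$ in expectation. This is the conditional expectation of $\varphi_ig_i(\vals)$. Since $\sum_ig_i\le k$,
\begin{equation}\label{eq:revup}
\E[\rev(g)]\le\beta k+\E\sum_i(\varphi_i-\beta)\,g_i(\vals).
\end{equation}
Let $\xi_i(t)=(\varphi_i-\beta)\one[v_i\ge t]$. For $t\ge1/4$, inequality \eqref{eq:cap} gives
\begin{equation}\label{eq:xi}
\E[\xi_i(t)]=\tfrac14\Prb[c_i\ge t]\,(1-\beta/t)\le\tfrac1{4e}.
\end{equation}
The bound extends to $t<1/4$, where the event is the same as for $t=1/4$. By taking limits it also extends to the events $v_i>t$.

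For (a), the function $g_i(\cdot,\valsmi)$ is an average of indicators of upper intervals, and it is independent of $(c_i,v_i)$. By \eqref{eq:xi}, each summand in \eqref{eq:revup} has expectation at most $1/(4e)$. Thus $\E[\rev(g)]\le\beta k+k/e=(1-1/e)k$.

For (b), the rule may depend on the caps. At each profile, however, the vector $g(\vals)$ is an average of indicators of sets $\{i:v_i\ge t\}$. Bidders with $v_i<a$ have $\varphi_i=0$ and contribute negatively. So the sum in \eqref{eq:revup} is at most $\sup_{t\ge a}\sum_i\xi_i(t)$, which does not depend on $g$. Let $\zeta_i$ be independent uniform signs. By \eqref{eq:xi} and symmetrization,
\[
\E\sup_{t\ge a}\sum_i\xi_i(t)\le\frac ke+2\E\sup_{t\ge a}\Bigl|\sum_i\zeta_i\xi_i(t)\Bigr|
\le\frac ke+4\Bigl(\E\sum_i\xi_i(a)^2\Bigr)^{1/2}.
\]
The last step is Doob's $L^2$ inequality, applied to the partial sums in decreasing order of value. Also $\E[\xi_i(a)^2]\le B/4+\beta^2/(4a)\le(B+1)/4$. Thus the best order-respecting rule earns at most $(1-1/e)k+O(k^{2/3})$ on average over the caps.

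In both cases, comparison with \eqref{eq:optlow} shows that some choice of caps has the claimed ratio.\qed
\end{proof}

The constant in Theorem~\ref{thm:two} is exact against the stronger benchmark.

\begin{theorem}\label{thm:twoupper}
For two bidders and one item, every prior-free selection rule $g$ and every $\eps>0$ admit a prior with finite support such that
\[
\rev(g)\le\Bigl(\frac e{2e-1}+\eps\Bigr)\cdot\opt^+ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. The benchmark mechanism used there need not extend to a DSIC mechanism on all bid profiles. We therefore do not claim this bound against $\opt$.

\begin{thebibliography}{99}
\bibitem{AGKM} Aggarwal, G., Goel, G., Karande, C., Mehta, A.: Online vertex-weighted bipartite matching and single-bid budgeted allocations. In: SODA (2011)
\bibitem{CLMN} Celis, L.E., Lewis, G., Mobius, M., Nazerzadeh, H.: Buy-it-now or take-a-chance: price discrimination through randomized auctions. Management Science 60(12) (2014)
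\bibitem{CFK} Chawla, S., Fu, H., Karlin, A.R.: Approximate revenue maximization in interdependent value settings. In: EC (2014). arXiv:1408.4424
\bibitem{CHLW} Chen, X., Hu, G., Lu, P., Wang, L.: On the approximation ratio of $k$-lookahead auction. In: WINE (2011)
\bibitem{DP} Deb, R., Pai, M.M.: Discrimination via symmetric auctions. American Economic Journal: Microeconomics 9(1), 275--314 (2017)
\bibitem{DPS} Derakhshan, M., Pennock, D.M., Slivkins, A.: Beating greedy for approximating reserve prices in multi-unit VCG auctions. In: SODA (2021). arXiv:2007.12653
\bibitem{DJK} Devanur, N.R., Jain, K., Kleinberg, R.D.: Randomized primal-dual analysis of RANKING for online bipartite matching. In: SODA (2013)
\bibitem{DRY} Dhangwatnotai, P., Roughgarden, T., Yan, Q.: Revenue maximization with a single sample. Games and Economic Behavior 91 (2015)
\bibitem{DFK} Dobzinski, S., Fu, H., Kleinberg, R.D.: Optimal auctions with correlated bidders are easy. In: STOC (2011)
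\bibitem{DU} Dobzinski, S., Uziely, N.: Revenue loss in shrinking markets. In: EC (2018)
\bibitem{FGTW} Feldman, M., Gravin, N., Tang, Z.G., Wald, A.: Lookahead auctions with pooling. arXiv:2209.12934 (2022)
\bibitem{FILS} Fu, H., Immorlica, N., Lucier, B., Strack, P.: Randomization beats second price as a prior-independent auction. In: EC (2015)
\bibitem{HR} Hartline, J.D., Roughgarden, T.: Simple versus optimal mechanisms. In: EC (2009)
\bibitem{KVV} Karp, R.M., Vazirani, U.V., Vazirani, V.V.: An optimal algorithm for on-line bipartite matching. In: STOC (1990)
\bibitem{MSVV} Mehta, A., Saberi, A., Vazirani, U., Vazirani, V.: AdWords and generalized online matching. Journal of the ACM 54(5) (2007)
\bibitem{Myerson} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1), 58--73 (1981)
\bibitem{Ronen} Ronen, A.: On approximating optimal auctions. In: EC, pp. 11--17 (2001)
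\bibitem{Schrijver} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
\bibitem{Sornwanee} Sornwanee, T.: Ex-post clock auction. arXiv:2611.39070 (2026)
\end{thebibliography}

\appendix

\section{Truthfulness of $\la(g)$}\label{app:truthful}

\begin{proofof}{Theorem~\ref{thm:truthful}}
Fix $i$ and $\valsmi$. If $\valsmi$ is outside the support, use an arbitrary conditional distribution on $(0,B]$. The maximizing price exists because values are bounded and the objective is upper semicontinuous.

From bidder $i$'s point of view, the auction draws $s$ uniformly from $[0,1)$ and makes her an offer exactly when her bid lies in the upper interval $U_i(s)$. The price $p\ge\inf U_i(s)$ depends only on $s$ and $\valsmi$. For each $s$, she therefore wins when her bid clears the threshold $p$, and then pays $p$. Hence the auction is DSIC and IR.

For (a), let $V(s)=\{z:x_i(z,\valsmi)>s\}\subseteq U_i(s)$, and let $\theta(s)=\inf V(s)$ when $V(s)$ is nonempty. We have $\pi[x_i](\vals)=\int_0^{x_i(\vals)}\theta(s)\dd s$. Therefore
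\[
\E\bigl[\pi[x_i]\mid\valsmi\bigr]=\int_{\{s:\,V(s)\ne\emptyset\}}\theta(s)\Prb[v_i\in V(s)\mid\valsmi]\dd s .
\]
For each $s$, the price $\theta(s)$ is available to $\la(g)$ and earns at least the integrand.

For (b), if $s\ge g_i(\bar v,\valsmi)$, then $U_i(s)$ misses the conditional support and nothing is earned. For every other $s$, the revenue is at most that of the best posted price.
\end{proofof}

\section{Tightness for Two Bidders}\label{app:two}

As in the correlated instance of \cite{FGTW}, the exact value of one bid reveals information about the other.

\begin{proofof}{Theorem~\ref{thm:twoupper}}
Fix a rational $q>1$ and integers $L>T$ with $q^{-T}\le1/2$. Put $s_j=q^{-j}$ and $d_j=s_j-s_{j+1}$. Let $Q_1=1$ and $Q_{j+1}=Q_j/(1+d_j)$. Define a distribution $\nu$ on $\{1,\dots,T\}$ by
\[
\nu_j=Q_j-Q_{j+1}=d_jQ_{j+1}\quad(j<T),\qquad\nu_T=Q_T .
\]
Choose a positive integer $K$ such that every $K\nu_j$ is an integer, and let $K_m=K^{L-m}$.

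\emph{The prior.} Each bidder owns $K_m$ \emph{nodes} at each level $m=0,\dots,L$. A node at level $m\le L-T$ has a \emph{jump} $J\in\{1,\dots,T\}$ and a \emph{successor}, which is a node of the other bidder at level $m+J$. For each owner and each such level, a $\nu_j$ fraction of the nodes have jump $j$. They are spread evenly over the possible successors, $K^j\nu_j$ to each. A node with jump $J$ also has its own \emph{leaves}, which belong to the other bidder, one at each of the levels $m+1,\dots,m+J-1$.

Assign every node and leaf at level $m$ an independent uniform value in $[q^m,q^{m+1})$. These values are distinct almost surely, and they are known to the seller. For each node at level $m\le L-T$, the prior puts
\begin{itemize}
\item weight $d_jq^{-m}/K_m$ on the profile formed by the node and its leaf at level $m+j$;
\item weight $s_Jq^{-m}/K_m$ on the profile formed by the node and its successor.
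\end{itemize}
The total weight does not depend on the assigned values, so we leave it unnormalized.

\emph{The benchmark.} At a profile with a leaf, sell to the owner of the node. At a profile with a successor, sell to the owner of the successor. In both cases charge the winner's value. A bidder who faces a leaf has only one possible value. A bidder who faces a node wins only at its successor, which is her highest possible value. So this mechanism is truthful and IR on the support.

For each owner and each level $m\le L-T$, the successor profiles earn at least $1$. The leaf profiles earn at least $\sum_{j<T}Q_{j+1}d_j=1-Q_T$. Hence
\[
\opt^+\ge2(L-T+1)(2-Q_T).
\]

\emph{Posted prices.} We claim that no price earns more than $q/K_m$ from a bidder who faces a given node at level $m$.

A price in level $m+j$, with $j\ge1$, is accepted with weight at most $s_jq^{-m}/K_m$. This gives the claim for such prices.

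The nodes that reach the given node by a jump of $h$ contribute total weight at most $\nu_hq^{-m}/K_m$. So a price in level $m-j$, with $j\ge0$, earns at most
\[
\frac q{K_m}\,s_j\Bigl(s_1+\sum_{h\le\min\{j,T\}}\nu_h\Bigr).
\]
For $j<T$, the sum is at most $\sum_{h\le j}d_h\le1-s_j$, and $s_j(2-s_j)\le1$. For $j\ge T$, the bracket is at most $2$ and $s_j\le1/2$. This proves the claim.

A bidder who faces the level-$(m+j)$ leaf of her own level-$m$ node pays at most $qd_j/K_m$ under any price.

\emph{The lookahead auction.} We average over the assigned values, on which $g$ does not depend. Fix an owner $i$ and a level $m\le L-T$. Let $\gamma_j$ be the mean of $g_i$ when $v_i$ is uniform in level $m$ and the other bid is independently uniform in level $m+j$.

Apply Theorem~\ref{thm:truthful}(b). For $j<T$, the expected revenue from $i$ when she faces the level-$(m+j)$ leaves of these nodes is at most $qQ_{j+1}d_j\gamma_j=q\nu_j\gamma_j$. For $j\le T$, the expected revenue from the other bidder when she faces those of the nodes that have jump $j$ is at most $q\nu_j(1-\gamma_j)$. Summing over $j$ gives at most $q$.

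For each owner, each of the top $T$ levels also contributes at most $q$, by the claim. This accounts for all payments, so some assignment of distinct values has $\rev(g)\le2q(L+1)$.

As $L\to\infty$, the resulting bound on $\rev(g)/\opt^+$ tends to $q/(2-Q_T)$. Now let $T\to\infty$ and then $q\to1$. The $d_j$ tend to zero uniformly and their sum tends to one, so $Q_T\to1/e$. The bound therefore tends to $1/(2-1/e)=e/(2e-1)$.
\end{proofof}

\end{document}
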